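# MinHash Is Optimal for Joint Estimation: O(s) Registers Match Every s-Bit Streaming Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

MinHash and SetSketch summarize each set separately and support the estimation of similarities, intersection sizes, and other joint quantities. We show that no streaming algorithm can do much better on any such quantity. For any fixed number of sets, SetSketches with $O(s)$ registers reproduce the guarantee of every randomized one-pass algorithm that uses $s$ bits and tolerates repeated insertions. The algorithm need not be mergeable, commutative, or idempotent. The constant does not depend on the problem, the cardinalities, or the sizes of the overlaps, and the linear bound is best possible. The result holds over a sufficiently large universe, for arbitrary problems on sets with $\Omega(s^2)$ elements and for scale-invariant problems on sets of any size. It follows from a lower bound in terms of one explicit distance between Venn diagrams. In particular, the error formula of Ertl's Jaccard estimator is, up to a constant, a lower bound for all such algorithms, at every similarity and every ratio of cardinalities.

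## 1 Introduction

A sketch replaces a large set by a short state from which its relation to other sets can still be estimated. Ertl's SetSketch [7] interpolates between the two standard choices, MinHash [3] and HyperLogLog [9]. Its design is derived from idempotency, commutativity, and mergeability. Other sketches drop some of these requirements to save space [5, 16, 18]. To ask whether a different design could be much more accurate, we need a model that assumes none of them.

**Input:** There are $k$ nonempty subsets $S_1,\dots,S_k$ of a finite universe $\Omega$. They arrive as a stream of pairs $(i,x)$ with $x\in S_i$, in any order.

**Memory:** An *$s$-bit algorithm*, with $s\ge1$, reads the stream once and has at most $2^s$ states, shared by all sets. It may toss coins and has free access to a random seed of any length. Its running time is unrestricted.

**Joint problems:** The *type* of $x$ is $\{i:x\in S_i\}$. The *profile* $\theta$ lists the number $\theta_\tau$ of elements of each nonempty type $\tau\subseteq[k]$. These are the sizes of the regions of the Venn diagram. We write $n_i=\sum_{\tau\ni i}\theta_\tau$ and $|\theta|=\sum_\tau\theta_\tau$. A joint problem assigns an arbitrary set of acceptable answers to each profile. This covers promises and error tolerances that vary from instance to instance.

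**Duplicates:** The algorithm must meet its guarantee on every stream in which no pair occurs more than twice. A repeated pair may change its state.

### 1.1 Motivation and Contributions

The estimators in [7] are compared with other estimators for a few known sketches. This leaves open how they compare with everything that could be built. We answer this for all joint problems at once.

The results concern profiles satisfying
$$\min_i n_i\ge Cs^2\qquad\text{and}\qquad|\Omega|\ge C|\theta|^2.\tag{1}$$

**Theorem 1 (Simulation).** *For all $k$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $s$-bit algorithm $\mathcal A$ and integer $\Lambda\ge1$ there is a randomized estimator that sees only the SetSketches of $S_1,\dots,S_k$, with $m=\lceil Cs\rceil$ registers and base $1<b\le1+1/m$. If the sets have profile $\theta$ and $\Lambda\theta$ satisfies (1), its output is within total variation distance $\varepsilon$ of the output of $\mathcal A$ on a random stream with profile $\Lambda\theta$. This stream contains no pair more than twice and is independent of the random bits of $\mathcal A$.*

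With $\Lambda=1$, the sketches solve every joint problem that $\mathcal A$ solves on profiles satisfying (1), losing at most $\varepsilon$ in success probability. Similarities are unchanged by scaling the profile, and sizes are multiplied by $\Lambda$. For such problems the choice $\Lambda=\lceil Cs^2\rceil$ covers sets of every size, provided that $\mathcal A$ works on the enlarged instances.

A register takes $O(\log s+\log\log|\theta|)$ bits. This factor therefore bounds the combined cost of being mergeable, commutative, idempotent, and independent of the problem. The number of registers cannot be reduced to $o(s)$ (Section 4.3).

The second result says which profiles can be told apart. For nonempty $I\subseteq[k]$, let $\theta^I$ be the profile of the subfamily $(S_i)_{i\in I}$, so $\theta^I_\sigma=\sum_{\tau\cap I=\sigma}\theta_\tau$ for nonempty $\sigma\subseteq I$. With square roots taken entrywise, define
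$$\Delta(\theta,\theta')=\max_I\frac{\big\|\sqrt{\theta^I}-\sqrt{\theta'^I}\big\|_2}{\sqrt{|\theta^I|}}.\tag{2}$$

**Theorem 2 (Lower bound).** *For every $k$ there is a constant $C$ such that the following holds. If $\theta$ and $\theta'$ satisfy (1) and $\Delta(\theta,\theta')^2\le1/(Cs)$, then no $s$-bit algorithm distinguishes them with success probability $2/3$.*

**Corollary 3.** *Consider two classes of profiles, each closed under multiplication by positive integers. Suppose the infimum of $\Delta$ between them is $\delta\in(0,1]$. Distinguishing the classes requires $\Omega(\delta^{-2})$ bits when the universe is sufficiently large, and SetSketches with $O(\delta^{-2})$ registers suffice.*

### 1.2 MinHash and SetSketch

We use SetSketch with independent registers, called SetSketch1 in [7]. Register $t$ of set $S_i$ is
$$K_{it}=\max_{x\in S_i}\lfloor1-\log_b h_t(x)\rfloor,$$
where the hash values $h_t(x)$ are independent and exponential with rate $a$. MinHash is the limit $b\to1$, and our results apply to it as well. HyperMinHash [22] uses a similar rounding.

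With the parameters of [7, Section 2.3], all registers fit into $O(\log m+\log\log|\theta|)$ bits with probability $1-\varepsilon$ when $b=1+1/m$. We therefore ignore overflow.

### 1.3 Lower Bounds for Particular Quantities

Distinct counting with relative error $\delta$ needs $\Omega(\delta^{-2})$ bits [13]. Chakrabarti and Regev [4] proved the underlying Gap-Hamming bound for interactive protocols, and Vidick [21] gave a proof through second moments on rectangles. Hadar, Liu, Polyanskiy, and Shayevitz [12] obtained its information-theoretic form for estimating correlations. Pagh, Stöckel, and Woodruff [19] showed that min-wise hashing is essentially optimal for the intersection size of two sets. Lower bounds for set expressions appear in [10].

Each of these results treats one quantity on a family of hard instances. Theorem 2 has to hold at every profile and in every direction, including when some regions are empty and the cardinalities are far apart.

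### 1.4 Further Related Work

Pettie and Wang [20] determined the best memory-variance product for distinct counting among linearizable sketches. Cohen, Nelson, Sarlós, Singhal, and Stemmer [6] showed that, after a random base set is added, an $s$-bit mergeable sketch is determined by a pool of $O(s)$ elements in expectation. Their argument uses mergeability, which we do not assume.

Turnstile algorithms can be replaced by linear sketches [17], subject to conditions examined in [14]. Feldman et al. [8] made streaming algorithms for total symmetric functions mergeable and showed that this fails for promise problems. Ghazi, Kamath, and Sudan [11] characterized the two-party communication complexity of permutation-invariant functions up to a polynomial and an additive logarithm. A polynomial loss does not determine error rates.

Our proofs use the Hellinger method of [1] and the two-sided conditioning familiar from direct-sum theorems [2]. For cycles of length four, Lemma 1 is a variance form of the Gap-Hamming bound, and we claim no novelty for that case. Empty regions and unequal cardinalities lead to cycles of length six, where the two inputs are not independent.

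## 2 Methodology

We construct a random stream for each profile and show that the final state changes slowly with the profile. The seed of the algorithm is fixed throughout this section, and all bounds are uniform in it.

Constants $c,C>0$ and those hidden by $O(\cdot)$ depend only on $k$ and $\varepsilon$. We write $\|\cdot\|$ for total variation distance and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance. The point mass at $x$ is $[x]$.

### 2.1 Random Streams

The stream has $2k$ consecutive *blocks*. Blocks $2i-1$ and $2i$ belong to set $i$. An element of set $i$ has one of three *modes* in that set: it appears in the first block ($\mathsf F$), the last block ($\mathsf L$), or both ($\mathsf B$).

For each $i$, draw a distribution $\mu_i$ on the three modes uniformly from the simplex. Every element draws its mode in each of its sets independently from the corresponding $\mu_i$. It also draws one uniform *label* from $\Omega$, which represents it in all its blocks. Each block lists its labels in increasing order, with multiplicity.

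The *pattern* of an element is the set of blocks containing it. A pattern determines a type. The *load* of a block is its length. The state after block $p$ is $z_p$.

In the *exact model* there are $\theta_\tau$ elements of type $\tau$. In the *Poisson model* these numbers are independent Poisson variables with means $\theta_\tau$, which may be real. Let $Q^{\rm ex}(\theta)$ and $Q^{\rm Po}(\theta)$ be the resulting laws of the final state.

**Proposition 4.** *There is $c>0$ such that every $s$-bit algorithm satisfies the following.*

*(a) If $n_i\ge n_j/2$ for all $i<j$ and $\Delta(\theta,\theta')^2\le c/s$, then $\|Q^{\rm Po}(\theta)-Q^{\rm Po}(\theta')\|\le\varepsilon$.*

*(b) If $\theta$ is integral and $\min_in_i\ge s^2/c$, then $\|Q^{\rm ex}(\theta)-Q^{\rm Po}(\theta)\|\le\varepsilon$.*

The order in (a) matters. An algorithm that saw a small set first could sample from it and look for the samples in a large set. Sections 2.2–2.5 prove (a), and Section 2.6 proves (b).

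### 2.2 Fixed Loads

An algorithm can count the length of a block, so we change the profile while keeping the expected loads fixed. Given the $\mu_i$, the pattern counts in the Poisson model are independent Poisson variables with mean vector
$$\nu=\sum_\tau\theta_\tau\mu_\tau,\qquad\mu_\tau=\bigotimes_{i\in\tau}\mu_i.$$
The expected loads $(\alpha_i,\beta_i)$ of the two blocks of set $i$ determine $\mu_i$ through
$$n_i\mu_i=(n_i-\beta_i)[\mathsf F]+(n_i-\alpha_i)[\mathsf L]+(\alpha_i+\beta_i-n_i)[\mathsf B].\tag{3}$$
They are uniform on the triangle $\alpha_i,\beta_i\le n_i\le\alpha_i+\beta_i$.

Write $\Delta=\Delta(\theta,\theta')$. Taking $I=\{i\}$ in (2) gives $n_i'/n_i=1+O(\Delta)$. Hence the expected loads for $\theta$ and $\theta'$ can be coupled to agree except with probability $O(\Delta)$. Choose a constant $\gamma>0$ such that, except with probability $\varepsilon/4$, all mode probabilities for $\theta$ are at least $2\gamma$. Fix loads with both properties.

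We move along the segment from $\theta$ to $\theta'$, defining $\mu_i$ by (3). If $c$ is small, every point of the segment satisfies
$$\min_{\mathsf a}\mu_i(\mathsf a)\ge\gamma\quad\text{for all }i,\qquad n_i\ge n_j/4\quad\text{for }i<j.\tag{4}$$

To work with finitely many variables, replace the Poisson counts by $M$ independent *cells*. Each cell has a uniform label. It takes a nonempty pattern $P$ with probability $\nu_P/M$ and the empty pattern otherwise. This model converges in total variation to the Poisson model as $M\to\infty$, and our bounds hold for all large $M$.

Let $G(\nu)$ be the probability that the final state lies in a given set. It is a polynomial in $\nu$. For a signed measure $\kappa$ on patterns, let $D(\kappa)$ be the derivative of $G$ in direction $\kappa$, ignoring any weight on the empty pattern.

### 2.3 Cycles

Take a cycle graph with $\ell\in\{4,6\}$ edges. Call its vertices alternately left and right, and give its edges alternating signs $\xi_e=\pm1$. Assign a pattern $P_e$ to each edge. Patterns may be empty or repeated.

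We call this a *cycle of level $j$* if every block $p$ can be assigned a side such that the endpoint of $e$ on that side determines whether $p\in P_e$, and all blocks $p>2j$ are assigned the right side. Its signed measure is $\kappa=\sum_e\xi_e[P_e]$.

Suppose that the type $\tau$ of every nonempty $P_e$ has $\theta_\tau\ge w>0$. Our main estimate is (see Lemma 3)
$$|D(\kappa)|\le C\sqrt{\frac{s}{n_jw}}.\tag{5}$$
It combines two facts. One element changes the first $2j$ states by only $O(s/n_j)$ in squared Hellinger distance (Lemma 2). Along a cycle, the effects of different elements add in squares (Lemma 1).

### 2.4 Moving Elements between Regions

Put $\partial_\tau=D(\partial\nu/\partial\theta_\tau)$, with the loads fixed, and $\partial_\emptyset=0$. Let $\tau$ and $\tau'$ agree on $\{j+1,\dots,k\}$, and suppose that each is empty or has size at least $w$ in $\theta$. We claim that
$$|\partial_\tau-\partial_{\tau'}|\le C\sqrt{\frac{s}{n_jw}}.\tag{6}$$

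Let $\omega=[\mathsf F]+[\mathsf L]-[\mathsf B]$. Equation (3) gives $n_i\,\partial\mu_i/\partial n_i=\omega-\mu_i$, so
$$\frac{\partial\nu}{\partial\theta_\tau}=\mu_\tau+\sum_{i\in\tau}(\omega-\mu_i)\otimes R_i,\qquad R_i=\sum_{\rho\ni i}\frac{\theta_\rho}{n_i}\mu_{\rho\setminus\{i\}}.\tag{7}$$
In each tensor product, the first factor is the mode in set $i$ and the second is the rest of the pattern.

For a mode $\mathsf a$, let $\mu_\tau^{\mathsf a}$ be $\mu_\tau$ with every factor of index $i\le j$ replaced by $[\mathsf a]$. Define $\kappa_\tau=\sum_{\mathsf a}\omega(\mathsf a)\mu_\tau^{\mathsf a}$.

The difference $\kappa_\tau-\kappa_{\tau'}$ is an average of six-cycles of level $j$. Indeed, fix the modes in the sets $i>j$, and take three formally distinct vertices $0,\tau,\tau'$ on each side. A left vertex puts the element into the first blocks of its sets $i\le j$. A right vertex does the same for the last blocks, and $0$ contributes no block. The edges
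$$(\tau,0),\ (\tau,\tau),\ (0,\tau),\ (0,\tau'),\ (\tau',\tau'),\ (\tau',0),$$
with signs $+,-,+,-,+,-$, form the required cycle. Thus (5) bounds $D(\kappa_\tau-\kappa_{\tau'})$.

It remains to compare $\kappa_\tau$ with (7). Replacing one factor at a time gives
$$\mu_\tau^{\mathsf a}-\mu_\tau=\sum_{i\in\tau,\,i\le j}([\mathsf a]-\mu_i)\otimes R_i^{\mathsf a},$$
where $R_i^{\mathsf a}$ is a distribution on patterns of type $\tau\setminus\{i\}$. Since $\omega$ has total weight one,
$$\frac{\partial\nu}{\partial\theta_\tau}-\kappa_\tau=\sum_{i\in\tau,\,i\le j}\sum_{\mathsf a}\omega(\mathsf a)([\mathsf a]-\mu_i)\otimes(R_i-R_i^{\mathsf a})+\sum_{i\in\tau,\,i>j}(\omega-\mu_i)\otimes R_i.$$
The last sum is the same for $\tau$ and $\tau'$ and cancels.

Each measure $([\mathsf a]-\mu_i)\otimes(R_i-R_i^{\mathsf a})$ is an average of four-cycles of level $i$. The left vertex gives the mode in set $i$, and the right vertex gives the rest. The types involved are $\tau$ and a type $\rho$ drawn with probability $\theta_\rho/n_i$. By (5), its derivative has absolute value at most
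$$C\sqrt{\frac s{n_i}}\sum_{\rho\ni i,\ \theta_\rho>0}\frac{\theta_\rho}{n_i}\left(\frac1{\sqrt w}+\frac1{\sqrt{\theta_\rho}}\right)\le C'\sqrt{\frac s{n_jw}}.$$
Here we used $w\le\theta_\tau\le n_i$ and (4). The same holds for $\tau'$, which proves (6).

### 2.5 Integration

Let $I_j=\{j,\dots,k\}$ and $I_{k+1}=\emptyset$. Consider an interior point $\vartheta$ of the segment. For nonempty $\sigma\subseteq I_j$, let $r_j(\sigma)$ be a type of largest size among those with $\tau\cap I_j=\sigma$. Put $r_j(\emptyset)=\emptyset$.

Since $r_1(\tau)=\tau$, we have the telescoping sum
$$\partial_\tau=\sum_{j=1}^k\big(\partial_{r_j(\tau\cap I_j)}-\partial_{r_{j+1}(\tau\cap I_{j+1})}\big).$$
The two types in term $j$ agree on $I_{j+1}$. If $\sigma=\tau\cap I_j$ is empty, the term vanishes. Otherwise each of them is empty or has size at least $2^{-k}\vartheta^{I_j}_\sigma$.

Multiply by $\theta'_\tau-\theta_\tau$, sum over $\tau$, and group the terms by $j$ and $\sigma$. By (6), the derivative of $G$ along the segment has absolute value at most
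$$C\sum_{j,\sigma}\sqrt{\frac s{n_j}}\;\frac{|\theta'^{I_j}_\sigma-\theta^{I_j}_\sigma|}{\sqrt{\vartheta^{I_j}_\sigma}}.$$
Terms with a zero denominator also have a zero numerator and are omitted.

The last fraction integrates to $2\big|\sqrt{\theta'^{I_j}_\sigma}-\sqrt{\theta^{I_j}_\sigma}\big|$. Moreover, $|\theta^{I_j}|=O(n_j)$ throughout the segment by (4). Hence $G$ changes by $O(\sqrt s\,\Delta)$. Letting $M\to\infty$ and averaging over the loads gives
$$\|Q^{\rm Po}(\theta)-Q^{\rm Po}(\theta')\|\le\varepsilon/4+O(\sqrt s\,\Delta).$$
This proves Proposition 4(a).

### 2.6 Depoissonization

Write $n_{\min}=\min_in_i$. Because $\mu_i$ is uniform on the simplex, the three mode counts of a set with $n$ elements are uniform over all nonnegative integer triples with sum $n$. Its two loads are therefore uniform on the integer points of the triangle $\alpha,\beta\le n\le\alpha+\beta$. Given the number of elements of each type, the loads of different sets are independent.

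In the Poisson model, the size of set $i$ differs from $n_i$ by at most $\sqrt{n_i}$ in expectation. The two models can thus be coupled so that all loads agree, except with probability $O(n_{\min}^{-1/2})$.

Let $N,N'$ be their pattern counts and $\mu_i,\mu_i'$ their mode distributions. By Chebyshev's inequality, the following hold together with probability at least $1-\varepsilon/2$:

- All loads agree.
- All values of all $\mu_i$ are at least $2\gamma$.
- For every pattern $P$ of type $\tau$, both $|N_P-\theta_\tau\mu_\tau(P)|$ and $|N'_P-\theta_\tau\mu'_\tau(P)|$ are $O(\sqrt{\theta_\tau})$.

Equality of the loads then forces $\|\mu_i-\mu_i'\|=O(n_i^{-1/2})$. Since $\theta_\tau\le n_i$ for $i\in\tau$, it follows that $|N_P-N'_P|=O(\sqrt{\theta_\tau})$.

The two collections consequently have a common core with counts $\min(N_P,N'_P)$. Their remainders have equal loads, of size $O(\sqrt{n_i})$ in the blocks of set $i$. For large $n_{\min}$, the core contains $\Omega(n_i)$ elements of every pattern of a largest region of set $i$. Exchanging such remainders changes the law of the final state by $O((s^2/n_{\min})^{1/4})$ (see Lemma 4). This proves Proposition 4(b).

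## 3 Estimation

### 3.1 Profile Estimation

For nonempty $I\subseteq[k]$, let $K_t^I=\max_{i\in I}K_{it}$ be the registers of the merged sketch. Let $\sigma_t^I$ be the set of indices attaining this maximum. We estimate $\theta^I$ by
$$\tilde\theta^I_\sigma=\frac{|\{t:\sigma^I_t=\sigma\}|}{a\sum_{t=1}^mb^{-K^I_t}}.\tag{8}$$
For $b\le1+1/m$, sufficiently large $m$, and $\eta=C/\sqrt m\le1/2$, we have with probability at least $1-\varepsilon$ (see Lemma 5)
$$\big\|\sqrt{\tilde\theta^I}-\sqrt{\theta^I}\big\|_2\le\eta\sqrt{|\theta^I|}\qquad\text{for all }I.\tag{9}$$

The estimates for different $I$ need not come from a single profile. We therefore choose any real profile $\hat\theta$ that satisfies (9) in place of $\theta$, and choose arbitrarily if there is none.

When (9) holds, such a profile exists. The triangle inequality gives $\sqrt{|\hat\theta^I|}\le\frac{1+\eta}{1-\eta}\sqrt{|\theta^I|}$, and hence
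$$\Delta(\theta,\hat\theta)\le4\eta.\tag{10}$$
The same bound holds with the arguments exchanged.

### 3.2 Simulation

*Proof of Theorem 1.* The estimator computes $\hat\theta$ and orders the sets by decreasing estimated cardinality. It generates a stream from the Poisson model for $\Lambda\hat\theta$, with the sets in this order. It runs $\mathcal A$ on that stream with a fresh seed and returns the answer.

Condition on sketches satisfying (9). If $m/s$ is a sufficiently large constant, (10) shows that the chosen order meets the hypothesis of Proposition 4(a) and that
$$\Delta(\Lambda\theta,\Lambda\hat\theta)^2=\Delta(\theta,\hat\theta)^2\le c/s.$$
By both parts of the proposition, the output is within $2\varepsilon$ of the output in the exact model for $\Lambda\theta$.

By (1), the labels in that model are distinct except with probability $\varepsilon$. When they are distinct, the stream has profile $\Lambda\theta$ and contains no pair more than twice. Averaging over the sketches and rescaling $\varepsilon$ proves the theorem. ∎

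*Proof of Theorem 2.* Order the sets by their cardinalities in $\theta$. Proposition 4 gives $\|Q^{\rm ex}(\theta)-Q^{\rm ex}(\theta')\|\le3\varepsilon$. Conditioning both models on distinct labels adds at most $2\varepsilon$. For $\varepsilon=1/20$, the total is less than $1/3$. ∎

*Proof of Corollary 3.* For the lower bound, take profiles from the two classes at distance at most $2\delta$. Scale them until (1) holds and apply Theorem 2. For the upper bound, choose $m$ so that $4\eta<\delta$, and choose $\hat\theta$ from the union of the two classes. By (10) it lies in the correct class. ∎

## 4 Comparison

### 4.1 SetSketch

For two sets with known cardinalities, let $u=n_1/(n_1+n_2)$ and $v=1-u$. As $b\to1$, the estimator of the Jaccard similarity $J$ in [7] has asymptotic error $(mI_1(J))^{-1/2}$, where
$$I_1(J)=\frac{v^2}{u-vJ}+\frac{u^2}{v-uJ}+\frac1J.$$

Assume $u\ge v$ and $0<J<v/u$. The three regions occupy fractions $u-vJ$, $v-uJ$, and $J$ of the union. Change the intersection size by $x$ while keeping both cardinalities. The new similarity $J'$ satisfies $|J'-J|\ge|x|/|\theta|$. Using $(\sqrt y-\sqrt{y'})^2\le(y-y')^2/y$, we obtain
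$$\Delta^2\le(J-J')^2\left(\frac1{u-vJ}+\frac1{v-uJ}+\frac1J\right)\le8(J-J')^2I_1(J).$$

Under (1), no $s$-bit algorithm therefore distinguishes $J$ from $J'$ when
$$|J-J'|\le c\,(sI_1(J))^{-1/2}.$$
The constant is absolute, and the algorithm may know both cardinalities. The error formula of [7], with bits in place of registers, is thus a lower bound over its whole parameter range.

### 4.2 Odd Sketches

For equal cardinalities the bound is $c\sqrt{J(1-J)/s}$. Odd sketches [18] use parities to improve on this rate near $J=1$. Theorem 2 shows that no algorithm of comparable working memory keeps that improvement once a pair may occur twice.

Duplicates are essential to both theorems. Without them, a constant number of parities of hash bits tests whether $S_1=S_2$. Yet adding one element to one of two equal sets gives only $\Delta^2=O(1/|\theta|)$.

### 4.3 HyperLogLog

Distinct counting shows that Theorem 1 is tight. A refinement of LogLog counting achieves relative error $\delta$ with $O(\delta^{-2}+\log|\Omega|)$ bits [15]. Condition (1) can be met with $|\Omega|$ polynomial in $1/\delta$, so $s=O(\delta^{-2})$ suffices.

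The registers of a SetSketch are functions of $m$ independent exponential variables with rate $an$. Their laws for cardinalities $n$ and $(1+3\delta)n$ have relative entropy $O(m\delta^2)$. Matching the algorithm therefore requires $m=\Omega(s)$.

## 5 Conclusion

For a fixed number of sets, one distance between profiles governs both what small-space streaming algorithms can distinguish and what MinHash can estimate. A single mergeable data structure is therefore optimal for every joint problem, up to a constant factor and the width of its registers.

Three limitations remain. The constants in our proof grow at least exponentially with $k$. Problems that are not scale-invariant are covered only for sets with $\Omega(s^2)$ elements. Finally, we have not determined how much of the register width a universal sketch needs.

## A Proofs

Information is measured in nats. We use Pinsker's inequality and the bound $h^2\le\mathrm{KL}$. We also use that $\sum_tI(X_t;Z)\le H(Z)$ for independent $X_t$.

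**Lemma 1.** *Let $(U_t,V_t)$, $1\le t\le r$, be the left and right endpoints of independent uniform edges of a cycle of even length $\ell$ with alternating signs. Let $T$ be the sum of their signs. Suppose that $Z$ satisfies*
$$\Pr(Z=z\mid U,V)=f_z(U)g_z(V).$$
*Let $\Pi_{t,e}$ be the law of $Z$ when edge $t$ is set to $e$ and all other edges keep their values. Then*
$$\mathbb E\big[\mathbb E[T\mid Z,V]^2\big]\le8\sum_t\sum_{e,e'}\mathbb E\,h^2(\Pi_{t,e},\Pi_{t,e'}).$$

*Proof.* Let $\xi_t$ be the sign of edge $t$, and put
$$T_t=\xi_1+\dots+\xi_t,\qquad\mathcal F_t=\sigma(Z,V_{\le t},U_{>t}),\qquad A_t=\mathbb E[T_t\mid\mathcal F_t].$$
Given $\mathcal F_{t-1}$, the product form makes $U_{<t}$ and $V_{\ge t}$ independent. Hence $A_{t-1}=\mathbb E[T_{t-1}\mid\mathcal F_{t-1},V_t]$. In the identity
$$T_t-A_t=(T_{t-1}-A_{t-1})+(\xi_t+A_{t-1}-A_t),$$
the second summand is determined by $\mathcal F_{t-1}$ and $V_t$. The two summands are therefore orthogonal. Since $\mathbb ET^2=r$, we get
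$$\mathbb EA_r^2=r-\mathbb E(T-A_r)^2=\sum_t\big(1-\mathbb E(\xi_t+A_{t-1}-A_t)^2\big).\tag{11}$$

Condition on $(Z,V_{<t},U_{>t})$. Write $\rho_e/\ell$ for the conditional law of edge $t$, and let $\chi^2=\ell^{-1}\sum_e(\rho_e-1)^2$. Now $A_{t-1}$ is a function of $U_t$, and $A_t$ is a function of $V_t$. Each vertex meets one edge of each sign. The values $y_e$ of $\xi_t+A_{t-1}-A_t$ therefore satisfy $\sum_e\xi_ey_e=\ell$.

If all $\rho_e\ge1/2$, the Cauchy–Schwarz inequality gives
$$\frac1\ell\sum_e\rho_ey_e^2\ge\Big(\frac1\ell\sum_e\frac1{\rho_e}\Big)^{-1}=\Big(1+\frac1\ell\sum_e\frac{(\rho_e-1)^2}{\rho_e}\Big)^{-1}\ge1-2\chi^2.$$
Otherwise $4\ell\chi^2\ge1$. In both cases the conditional second moment is at least $1-4\ell\chi^2$. Term $t$ of (11) is thus at most $4\ell\,\mathbb E\chi^2$.

By convexity, $\mathbb E\chi^2$ can only increase if we condition on $Z$ and all other edges. Fix those edges, abbreviate $\Pi_e=\Pi_{t,e}$, and let $\bar\Pi$ be the average of the $\Pi_e$. The expectation over $Z$ is then
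$$\frac1\ell\sum_{e,z}\frac{(\Pi_e(z)-\bar\Pi(z))^2}{\bar\Pi(z)}\le\frac1{\ell^2}\sum_{e,e',z}\frac{(\Pi_e(z)-\Pi_{e'}(z))^2}{\bar\Pi(z)}\le\frac2\ell\sum_{e,e'}h^2(\Pi_e,\Pi_{e'}).$$
The last step uses $(\sqrt{\Pi_e}+\sqrt{\Pi_{e'}})^2\le2\ell\bar\Pi$ for $e\ne e'$. ∎

For the next three lemmas, let $\tau_i$ be a largest region of set $i$, so $\theta_{\tau_i}\ge2^{-k}n_i$. For a block $p$ of set $i$, let $P_p^+$ consist of all blocks of the sets in $\tau_i$, and put $P_p^-=P_p^+\setminus\{p\}$. Both patterns have type $\tau_i$.

For Lemmas 2 and 3, assume (4) and fix a cycle of level $j$ as in Section 2.3. Every pattern $P$ of type $\tau$ has $\nu_P\ge\gamma^k\theta_\tau$. For a small constant $c_0$ and large $M$, we can therefore generate a cell by first drawing its *kind*:

- With probability $\ell c_0w/M$ it is *active*. It draws a uniform edge $e$ and takes pattern $P_e$.
- For each $p\le2j$, with probability $c_0n_j/M$ it is a *$p$-cell*. A fair coin selects $P_p^+$ or $P_p^-$.
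- Otherwise it is *passive* and draws its pattern from the remaining probability mass.

**Lemma 2.** *Fix a cell $t$. Let $\mathcal B$ consist of all labels, the kinds of the other cells, and the edges and patterns of the other active and passive cells. Let $\Pi^P$ be the law of $(z_1,\dots,z_{2j})$ given $\mathcal B$ when cell $t$ is assigned pattern $P$. Then every pattern $P$ satisfies*
$$\mathbb E\,h^2(\Pi^P,\Pi^\emptyset)\le Cs/n_j.$$

*Proof.* Given $\mathcal B$ and $P$, the states form a Markov chain, since each coin affects only one block. Step $p$ has a kernel $W_p^1$ or $W_p^0$, according to whether $p\in P$. Put $f_p(z)=h(W_p^0(z),W_p^1(z))\le\sqrt2$.

In the original cell model, condition on all cell data except the coins, and on $z_{p-1}$. The coins of the $p$-cells are still independent and fair. Their mutual informations with $z_p$ sum to at most $s$. By symmetry among the cells, the expected information for cell $t$, given that it is a $p$-cell, is at most $s/(c_0n_j)$.

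A fair choice between two laws has mutual information at least $h^2/4$ with the outcome. Also, the kind of cell $t$ is independent of $\mathcal B$. Thus
$$\mathbb E_{\mathcal B}\,\mathbb E_{\Pi^{P_p^-}}f_p(z_{p-1})^2\le\frac{4s}{c_0n_j}.\tag{12}$$

Let $\eta_p$ be the maximum over $P$ of $(\mathbb E\,h^2(\Pi^P_{\le p},\Pi^\emptyset_{\le p}))^{1/2}$, where the subscript restricts to the first $p$ states. Replacing $\Pi^{P_p^-}$ by $\Pi^\emptyset$ increases the square root of the left side of (12) by at most $\sqrt2\,\eta_{p-1}$. Changing first the law of the earlier states and then the last kernel gives
$$\eta_p\le\eta_{p-1}+\big(\mathbb E_{\mathcal B}\mathbb E_{\Pi^\emptyset}f_p^2\big)^{1/2}\le(1+\sqrt2)\eta_{p-1}+2\sqrt{\frac s{c_0n_j}}.$$
Since $\eta_0=0$ and $p\le2k$, the claim follows. ∎

**Lemma 3.** *Under (4), every cycle of level $j$ satisfies (5).*

*Proof.* Replacing $\nu$ by $\nu+\delta\kappa$ multiplies the probability of edge $e$ in an active cell by $1+\delta\xi_e/(c_0w)$. Let $T$ be the sum of the signs of the active cells, and let $E$ be the event defining $G$. Then
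$$D(\kappa)=\frac{\mathbb E[\mathbf 1_ET]}{c_0w}.$$

Condition on all labels, kinds, and passive patterns. Let $U,V$ be the endpoints of the active edges, and let $Z=(z_1,\dots,z_{2j})$. After averaging over its own coins, the kernel of each block depends only on $U$ or only on $V$. Hence Lemma 1 applies.

The blocks after $2j$ are determined by $V$. Given $(Z,V)$, the event $E$ is therefore independent of $T$, and we may replace $T$ by $\mathbb E[T\mid Z,V]$.

The laws $\Pi_{t,e}$ of Lemma 1 are the laws $\Pi^{P_e}$ of Lemma 2, and the expected number of active cells is $\ell c_0w$. The two lemmas and the Cauchy–Schwarz inequality give $|\mathbb E[\mathbf 1_ET]|\le C\sqrt{ws/n_j}$. ∎

**Lemma 4.** *Consider elements with fixed patterns and independent uniform labels, divided into a core and a remainder. For each block $p$ of each set $i$, suppose that the core contains $\Omega(n_i)$ elements of each of the patterns $P_p^+$ and $P_p^-$, and that the remainder has load $O(\sqrt{n_i})$. Replacing the remainder by another with the same loads changes the law of the final state by $O((s^2/n_{\min})^{1/4})$.*

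*Proof.* We may assume that $n_{\min}$ is large. Put $\zeta=(s^2/n_{\min})^{1/4}$.

For each block $p$ of set $i$, form $\Omega(n_i)$ *$p$-pairs* in the core, each with one element of pattern $P_p^+$ and one of pattern $P_p^-$. Choose all pairs disjoint. Each pair draws two labels, and a fair coin decides which label goes to which element. This does not change the distribution, and the coin affects only block $p$.

Mark $d_p=\lceil\sqrt{n_i}\rceil$ of the $p$-pairs. Call an element *loose* if it lies in a marked pair or in the remainder. A marked pair of set $i'$ meets set $i$ only if $i\in\tau_{i'}$, which implies $n_{i'}\le2^kn_i$. Hence block $p$ contains $O(d_p)$ loose elements.

Let $\mathcal C$ consist of the labels drawn for the elements that are not loose, without the coins. Let $y$ be the tuple of loose labels in block $p$. Write $W_p(z;y)$ for the kernel of that block given $\mathcal C$ and $y$, averaged over the unmarked coins. It is symmetric in $y$. Let $\bar W_p(z)$ be its average over uniform $y$.

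Let $\pi_p$ be the law of $z_p$ given $\mathcal C$ and the labels and coins of the loose elements. Let $\bar\pi_p$ be the law obtained from the kernels $\bar W_1,\dots,\bar W_p$, and put $e_p=\mathbb E\|\pi_p-\bar\pi_p\|$. The law $\bar\pi_{2k}$ depends on the remainder only through its loads. It therefore suffices to show $e_{2k}=O(\zeta)$.

Form $\Omega(\sqrt{n_i})$ disjoint groups of $d_p$ of the $p$-pairs, one of which is the marked group. Condition on all drawn labels, the marked coins of other blocks, and $z_{p-1}$. The coins of the groups are independent, so their informations with $z_p$ sum to at most $s$. By symmetry, the marked group has expected information $O(s/\sqrt{n_i})$.

Let $y'$ result from flipping all marked coins of block $p$. By Pinsker's inequality, both $W_p(z;y)$ and $W_p(z;y')$ are within $O(\zeta)$, in expectation, of their common average over those coins. Thus
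$$\mathbb E\,\mathbb E_{z\sim\pi_{p-1}}\|W_p(z;y)-W_p(z;y')\|=O(\zeta).$$

Replacing $\pi_{p-1}$ by $\bar\pi_{p-1}$ adds at most $e_{p-1}$. After this replacement, $(\mathcal C,z)$ is independent of the loose labels, and $y'$ is $y$ with $d_p$ entries drawn afresh. By the symmetry of $W_p$, the same bound holds for any $d_p$ entries. A constant number of such steps redraws all of $y$. Therefore
$$\mathbb E\,\mathbb E_{z\sim\bar\pi_{p-1}}\|W_p(z;y)-\bar W_p(z)\|=O(\zeta+e_{p-1}).$$
It follows that $e_p\le e_{p-1}+O(\zeta+e_{p-1})$. Since $e_0=0$, this proves the claim. ∎

**Lemma 5.** *For $1<b\le1+1/m$ and sufficiently large $m$, the estimator (8) satisfies (9) with $\eta=O(m^{-1/2})$ and probability at least $1-\varepsilon$.*

*Proof.* Fix $I$, and put $n=|\theta^I|$ and $\pi=\theta^I/n$. For each register, the minimum hash values of the regions are independent exponential variables with rates $a\theta^I_\sigma$. Their minimum $H_t$ has rate $an$, and the region $\sigma_t^*$ attaining it has law $\pi$.

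We have $\sigma_t^I=\sigma_t^*$ unless another region has its minimum below $bH_t$. By memorylessness, this has probability at most $an(b-1)\mathbb EH_t\le1/m$.

Let $\tilde\pi$ and $\pi^*$ be the empirical laws of the $\sigma_t^I$ and the $\sigma_t^*$. Then
$$\mathbb E\|\sqrt{\tilde\pi}-\sqrt{\pi^*}\|_2^2\le\mathbb E\|\tilde\pi-\pi^*\|_1\le\frac2m,\qquad\mathbb E\|\sqrt{\pi^*}-\sqrt\pi\|_2^2\le\sum_{\pi_\sigma>0}\frac{\operatorname{Var}\pi^*_\sigma}{\pi_\sigma}\le\frac{2^k}m.$$

Finally, $\tilde\theta^I/n=\tilde\pi/Y$ with $Y=\frac{an}m\sum_tb^{-K_t^I}$. Since $H_t/b\le b^{-K_t^I}\le H_t$, the variable $Y$ is within a factor $b$ of an average of $m$ standard exponential variables. Markov's and Chebyshev's inequalities, with a union bound over $I$, give (9). ∎
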